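# A Short Proof of Asymptotic Normality in Partially Linear Hazard Regression with Varying Coefficients

Claude

*Autonomous unpublished manuscript*

**Summary.** Cai, Fan, Jiang and Zhou (2008) stated that the profile pseudo-partial likelihood estimator of the linear part of a varying-coefficient marginal hazard model is asymptotically normal when the bandwidth satisfies $nh^2\to\infty$ and $nh^4\to0$. We give a short, self-contained proof for the same estimator, bandwidth range and sandwich covariance, with unspecified dependence within subjects. As in the original proof, the exposure variable is time-independent. The other covariates may be time-dependent and unbounded. We drop several of the original conditions and add two: a non-degenerate local design and a small conditional exponential moment. Neither addition can simply be omitted, since under the printed conditions the estimator can be undefined and the stated limit can be wrong.

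*Keywords:* Local pseudo-partial likelihood; Marginal hazard model; Profile likelihood; U-statistic; Varying coefficients.

## 1. Introduction

When several failure times are recorded on one subject, they are usually dependent in a way that is hard to model. Marginal hazard models specify a regression for each failure type and leave the dependence free; see Wei, Lin and Weissfeld (1989) and Spiekerman and Lin (1998).

Nonlinear covariate effects can be fitted by the local partial likelihood of Fan, Gijbels and King (1997). Fan, Lin and Zhou (2006) used it for varying coefficients, and Cai, Fan, Zhou and Zhou (2007) extended that work to multivariate data. Partially linear hazard models were studied by Huang (1999) with splines and by Cai, Fan, Jiang and Zhou (2007) with kernels.

Cai, Fan, Jiang and Zhou (2008), henceforth CFJZ, combined the two structures. For failure type $j=1,\dots,J$ of subject $i=1,\dots,n$, their marginal hazard is
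$$\lambda_{ij}(t)=\lambda_{0j}(t)\exp\{\beta_0^TW_{ij}(t)+\alpha(V_{ij})^TZ_{ij}(t)\},\tag{1.1}$$
where $\beta_0\in\mathbb R^q$, the $\mathbb R^p$-valued function $\alpha$ and the baselines are unknown. Their main result, Theorem 2, is the root-$n$ asymptotic normality of a profile estimator of $\beta_0$.

The obstacle is that the fitted coefficient function depends on the whole sample, so the integrands in the profile score are not predictable. CFJZ use a leave-one-out argument, whose details they defer to a technical report. They also use uniform convergence of local risk-set averages, three derivatives of the profile likelihood, and a result of Murphy and van der Vaart (2000). We know of no other proof.

Our proof needs none of these ingredients. It rests on two observations.

1. The global score can be linearized in an *arbitrary* array of fitted values. The coefficients are integrals of predictable processes, and the error bound holds for all small arrays at once. It therefore does not matter how the array depends on the data.
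2. Up to a quadratic error, the local fit and its $\beta$-derivative are linear in a finite vector of statistics evaluated at the *true* parameter. These statistics also have predictable integrands.

Substituting the second expansion into the first leaves one U-statistic of order two and an error of order $(nh)^{-1}+h^2$. The bandwidth conditions say exactly that this error is $o(n^{-1/2})$.

The general plan of linearizing and then projecting is standard for two-step kernel estimators (Powell, Stock and Stoker, 1989; Newey and McFadden, 1994, Section 8). The projection is Hoeffding's (1948), and terms of order $(nh)^{-1}$ in such problems are studied by Cattaneo and Jansson (2018). Our use of concavity and cumulant bounds follows Hjort and Pollard (1993); see also the deterministic bounds of Kuchibhotla (2018). What we add is a short way of carrying out this plan for (1.1) over the whole bandwidth range.

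Our hypotheses are not literally those of CFJZ, because their theorem is false as printed. We add a non-degeneracy condition and strengthen their moment condition, while dispensing with their equicontinuity and density-smoothness conditions.

Section 2 defines the estimator, Section 3 states the results, and Section 4 discusses their scope. Conditions are collected in Appendix I and proofs in Appendix II.

## 2. Maximum Pseudo-partial Likelihood Estimation

Let $Y_{ij}$ be the at-risk indicator and $N_{ij}$ the process that counts the observed failure. Time integrals are over the study period $[0,\tau]$, and time arguments are usually suppressed. Write $K_h=K(\cdot/h)/h$ for a kernel $K$.

For a point $v$, put $w_{ij}=K_h(V_{ij}-v)$ and $\alpha_\gamma(\cdot)=\gamma_1+\gamma_2(\cdot-v)$. The local log pseudo-partial likelihood is
$$\ell_v(\beta,\gamma)=\sum_{i,j}\int w_{ij}\Big[\beta^TW_{ij}+\alpha_\gamma(V_{ij})^TZ_{ij}-\log\sum_l w_{lj}Y_{lj}e^{\beta^TW_{lj}+\alpha_\gamma(V_{lj})^TZ_{lj}}\Big]dN_{ij}.\tag{2.1}$$
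Let $\hat\alpha(v,\beta)$ be the component $\gamma_1$ of its maximizer in $\gamma$. The parameter $\beta_0$ is estimated by maximizing
$$\ell_p(\beta)=\sum_{i,j}\int\Big[\beta^TW_{ij}+\hat\alpha(V_{ij},\beta)^TZ_{ij}-\log\sum_lY_{lj}e^{\beta^TW_{lj}+\hat\alpha(V_{lj},\beta)^TZ_{lj}}\Big]dN_{ij}.\tag{2.2}$$

## 3. Asymptotic Properties

Appendix I gives Conditions (A)–(C), the independent centred vectors $G_i$, and the matrices $I$ and $\Sigma=E(G_1G_1^T)$. The matrices are those of CFJZ.

**Theorem 1.** *Assume Conditions (A)–(C), $nh^2\to\infty$ and $nh^4\to0$. With probability tending to one, $\ell_p$ is well defined and smooth near $\beta_0$ and has a local maximizer within $n^{-1/4}$ of $\beta_0$.*

**Theorem 2.** *Under the same assumptions, let $\hat\beta$ be any consistent sequence with $P\{\nabla\ell_p(\hat\beta)=0\}\to1$, such as the one in Theorem 1. Then*
$$\sqrt n(\hat\beta-\beta_0)=I^{-1}n^{-1/2}\sum_{i=1}^nG_i+o_p(1)\ \xrightarrow{d}\ N(0,\Omega),\qquad\Omega=I^{-1}\Sigma I^{-1}.$$

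**Remark 1.** Condition (B) keeps the local design away from degeneracy, which the printed conditions do not. Take $J=1$, $h=n^{-1/3}$, and let $V$ have density proportional to $v^3(1-v)^3$ on $[0,1]$. The gap between the two smallest exposures is of order $n^{-1/4}$. With probability tending to one, the window around the smallest exposure contains a single subject. There (2.1) does not depend on $\gamma$, so (2.2) is undefined.

**Remark 2.** Condition (vii) of CFJZ gives a risk-weighted exponential moment for $W$, but only three risk-weighted moments for $Z$. Condition (C) requires a small exponential moment for both, uniformly given $V$. The next result shows that some strengthening is necessary even when (B) holds.

**Proposition 1.** *There is a model satisfying Conditions (i)–(viii) of CFJZ and Conditions (A) and (B), with $J=p=q=1$ and $\beta_0=1$, that has the following property. If $nh^2\to\infty$, $nh^4\to0$ and $\hat\beta$ maximizes $\ell_p$ over a fixed neighbourhood of $\beta_0$ in $[1/2,3/2]$, then $\sqrt n(\hat\beta-\beta_0)$ has a normal limit with variance strictly smaller than $\Omega$.*

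## 4. Discussion

Martingales are used for one failure type at a time, and only to compute or bound moments. The limit law comes from the classical central limit theorem for independent subjects, so dependence within subjects needs no separate argument. The condition $nh^2\to\infty$ also makes all $nJ$ local fits consistent simultaneously, by Markov's inequality. Hence no smoothness of the kernel is needed.

We do not claim that (B) and (C) are the weakest possible repair. We have not treated a time-dependent exposure, which CFJZ mention but do not cover in their proofs. Nor do we revisit their results on variance estimation or on the limit law of $\hat\alpha$.

## Appendix I: Notations and Conditions

The data $O_1,\dots,O_n$ on the subjects are independent and identically distributed. Put
$$s_{ij}=Y_{ij}e^{\beta_0^TW_{ij}+\alpha(V_{ij})^TZ_{ij}},\qquad d\Lambda_j=\lambda_{0j}\,dt,\qquad dM_{ij}=dN_{ij}-s_{ij}\,d\Lambda_j .$$
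Model (1.1) with independent censoring means that $M_{ij}$ is a martingale for the marginal filtration. In that filtration the time-independent exposures $V_{i1},\dots,V_{iJ}$ are known at time zero. As usual, $W_{ij}$ and $Z_{ij}$ are predictable and each sample path is bounded; no common bound is assumed. For fixed $j$, the $M_{ij}$ are orthogonal martingales for the joint filtration of the $n$ subjects.

Let $f_j$ be the density of $V_{1j}$, and let $\mathcal V=\bigcup_j\operatorname{supp}f_j$. Write $E_{jv}$ for expectation given $V_{1j}=v$. Define
$$\bar z_j(t,v)=\frac{E_{jv}(s_{1j}Z_{1j})}{E_{jv}s_{1j}},\qquad \big(A(v),\,B(v)\big)=\sum_jf_j(v)\int E_{jv}\big\{s_{1j}(Z_{1j}-\bar z_j)(Z_{1j}^T,\,W_{1j}^T)\big\}\,d\Lambda_j,$$
$$\chi=-A^{-1}B,\qquad\theta_{ij}=W_{ij}+\chi(V_{ij})^TZ_{ij},\qquad\bar\theta_j=E(s_{1j}\theta_{1j})/Es_{1j},$$
$$I=\sum_j\int E\{s_{1j}(\theta_{1j}-\bar\theta_j)^{\otimes2}\}\,d\Lambda_j,\qquad\Phi(v)=\sum_jf_j(v)\int E_{jv}\{s_{1j}(\theta_{1j}-\bar\theta_j)Z_{1j}^T\}\,d\Lambda_j,$$
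$$\xi=\Phi A^{-1},\qquad G_i=\sum_j\int\big[\theta_{ij}-\bar\theta_j-\xi(V_{ij})\{Z_{ij}-\bar z_j(t,V_{ij})\}\big]\,dM_{ij}.$$
In the notation of CFJZ, $A=\tilde A_1$, $B=\tilde B$, $\bar z_j=a_{j1}/a_{j0}$ and $\bar\theta_j=r_{j1}/r_{j0}$.

**(A)** $K$ is a bounded symmetric density supported in $[-1,1]$. Each $f_j$ is bounded and has compact support. The function $\alpha$ is twice continuously differentiable, each $\Lambda_j(\tau)$ is finite, and $I$ is positive definite.

**(B)** $\mathcal V$ is a finite union of intervals of positive length, on which the smallest eigenvalue of $A(v)$ is bounded away from zero. Also $E_{jv}s_{1j}(t)$ is bounded away from zero on $[0,\tau]\times\operatorname{supp}f_j$.

**(C)** With $x_{ij}=|W_{ij}|+|Z_{ij}|$, there is $\epsilon_0>0$ such that
$$\sup_{j,v}E_{jv}\Big\{\sup_{t\le\tau}s_{1j}(t)e^{\epsilon_0x_{1j}(t)}\Big\}<\infty .$$

Condition (A) is part of the conditions of CFJZ. We read their smoothness condition on $f_j$ as applying on its support, since their simulations use a uniform exposure. Condition (B) bounds the inverses that appear in $\Omega$; Cai, Fan, Zhou and Zhou (2007) assume similar lower bounds. Condition (C) covers bounded covariates and the Gaussian designs simulated by CFJZ.

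## Appendix II: Proofs of Theorems

The letters $c$ and $C$ denote positive constants that do not depend on $n,h,t,v$, and $h$ is taken small. We use two elementary inequalities:
$$\min(|a+a'|,\ |a+a'|^2/m)\le4|a|^2/m+2|a'|\qquad(m>0),\tag{A.1}$$
$$E\Big\|\sum_i\omega_i\Big\|^4\le3\Big(\sum_iE\|\omega_i\|^2\Big)^2+\sum_iE\|\omega_i\|^4 .\tag{A.2}$$
For the first, consider which of $|a|$ and $|a'|$ is larger. The second holds for independent centred elements of a Hilbert space, by expanding the fourth power.

For a constant $\delta>0$, define the envelopes
$$y_{ij}=s_{ij}e^{\delta x_{ij}},\qquad\zeta_{ij}=\int e^{\delta x_{ij}}dN_{ij}+\int y_{ij}\,d\Lambda_j .$$

**Lemma 1.** *One can fix $\delta\in(0,\epsilon_0]$ so that $E_{jv}\zeta_{1j}^4\le C$ and $E_{jv}\{(1+\zeta_{1j})\int y_{1j}^2\,d\Lambda_j\}\le C$.*

*Proof.* Drop the indices and condition on $V$. For predictable $H\ge0$ and $k\ge1$, Garsia's inequality (Dellacherie and Meyer, 1982, Chapter VI) states that
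$$\Big\|\int Hs\,d\Lambda\Big\|_k\le k\,\Big\|\int H\,dN\Big\|_k .$$
Because $N$ jumps at most once,
$$E\Big(\int e^{\delta x}dN\Big)^k=E\int se^{k\delta x}d\Lambda\le C\quad\text{if }k\delta\le\epsilon_0.$$
Taking $H=e^{\delta x}$ therefore gives $\|\zeta\|_k\le C$. Taking $H=se^{2\delta x}$ gives $\|\int y^2d\Lambda\|_r\le r\|\sup_tse^{2\delta x}\|_r$. Since $s\le e^{Cx}$, Condition (C) bounds the last norm for some $r\in(1,4/3]$ and all small $\delta$. Put $k=r/(r-1)\ge4$, take $\delta$ small, and apply Hölder's inequality. ∎

We next centre the local likelihood at the true hazard. For $v\in\mathcal V$ let
$$U_{ij}=\begin{pmatrix}Z_{ij}\\ Z_{ij}(V_{ij}-v)/h\end{pmatrix},\qquad Q_{ij}=\begin{pmatrix}U_{ij}\\ W_{ij}\\ h^{-2}\{\alpha(V_{ij})-\alpha(v)-\alpha'(v)(V_{ij}-v)\}^TZ_{ij}\end{pmatrix}.$$
Then $|Q_{ij}|\le Cx_{ij}$ whenever $w_{ij}>0$. Let $\pi_{jt}$ denote averaging over subjects with weights proportional to $w_{ij}s_{ij}(t)$, and put
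$$L_v(\vartheta)=\frac1n\sum_{i,j}\int w_{ij}\{\vartheta^TQ_{ij}-\log\pi_{jt}(e^{\vartheta^TQ})\}\,dN_{ij}.$$
This function is concave. Up to an additive constant, $n^{-1}\ell_v(\beta_0+b,\gamma)=L_v(g,b,-h^2)$, where $g=(\gamma_1-\alpha(v),\,h\{\gamma_2-\alpha'(v)\})$.

The statistics that control the local fit are $T(v)=(T_1,T_2,T_3,T_4)$, where
$$T_k=\nabla^kL_v(0)\quad(k=1,2,3),\qquad T_4=\frac1n\sum_{i,j}\int w_{ij}\,\pi_{jt}(e^{\delta x/2})\,dN_{ij}.$$
Let $\bar Q_j(t,v)=E(w_{1j}s_{1j}Q_{1j})/E(w_{1j}s_{1j})$, with $0/0=0$, and let $\bar U_j$ be its first block. Population quantities are always computed at fixed $v$, before any random $v$ is substituted.

**Lemma 2.** *There are non-random functions $\mu$ and $\psi$, depending on $h$, with $|\mu(v)|\le C$, $E\psi(O_1,v)=0$ and $E|\psi(O_1,v)|^r\le Ch^{1-r}$ for $r=2,4$, such that at each observed exposure*
$$T(V_{lk})=\mu(V_{lk})+\frac1n\sum_{i\ne l}\psi(O_i,V_{lk})+R_{lk},\qquad\|R_{lk}\|_2\le\frac C{nh}.$$
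*The first blocks are $\mu_1=0$,*
$$\psi_1(O_i,v)=\sum_jw_{ij}\int(Q_{ij}-\bar Q_j)\,dM_{ij},\qquad\mu_2=-\sum_j\int E\{w_{1j}s_{1j}(Q_{1j}-\bar Q_j)^{\otimes2}\}\,d\Lambda_j .$$

*Proof.* Treat one failure type at a time and drop $j$. Put
$$\mathbf y_i=s_i(1,Q_i,Q_i^{\otimes2},Q_i^{\otimes3},e^{\delta x_i/2},e^{\delta x_i}),\qquad(S,\bar N,\bar M)=\frac1n\sum_iw_i(\mathbf y_i,N_i,M_i).$$
Let $\sigma=E(w_1\mathbf y_1)$, $m=Ew_1$ and $D=S-\sigma$. A subscript $0$ denotes the first coordinate. We have $w_i|\mathbf y_i|\le Cw_iy_i$, and Conditions (A)–(C) give
$$cm\le\sigma_0\le|\sigma|\le Cm,\qquad m\le C,\qquad Ew_1^r\le Cmh^{1-r}\quad(1\le r\le4).$$

The term $n^{-1}\sum_i\int w_iQ_i\,dN_i$ of $T_1$ is already an average. Every other term of $T$ has the form $\int\phi(S)\,d\bar N$, where $\phi$ is either $\pi_t(e^{\delta x/2})$ or minus a cumulant of $Q$ of order at most three. Thus $\phi$ is a polynomial in $S/S_0$, and Jensen's inequality gives $S_0(|\phi|+\phi^2)\le C|S|$.

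The function $F(S)=S_0\phi(S)$ is homogeneous of degree one, so $F(\sigma)=F'(\sigma)\sigma$. It follows that
$$|F(S)-F'(\sigma)S|+S_0\{\phi(S)-\phi(\sigma)\}^2\le C\min(|D|,|D|^2/m).\tag{A.3}$$
For $|D|\le\sigma_0/2$ this is Taylor's formula. Otherwise the left side is at most $C|S|\le C|D|$, and $|D|\le C|D|^2/m$. We set $\phi(0)=0$ and $F'(0)=0$, and read the minimum as $|D|$ when $m=0$.

Since $d\bar N=S_0\,d\Lambda+d\bar M$,
$$\int\phi(S)\,d\bar N=\int F'(\sigma)S\,d\Lambda+\int\phi(\sigma)\,d\bar M+R,$$
$$R=\int\{F(S)-F'(\sigma)S\}\,d\Lambda+\int\{\phi(S)-\phi(\sigma)\}\,d\bar M .$$
The two leading terms form an average of functions of $(O_i,v)$ bounded by $Cw_i\zeta_i$. After summing over failure types, take $\mu$ to be the mean of the summand and $\psi$ its centred version. This gives the stated moments and blocks. At $v=V_{lk}$, the term $i=l$ of the average has $L^2$ norm at most $C/(nh)$ and joins the remainder.

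Let $\Xi=\int\min(|D|,|D|^2/m)\,d\Lambda$ at $v=V_{lk}$. This value of $v$ is known at time zero, and $d\langle\bar M\rangle\le C(nh)^{-1}S_0\,d\Lambda$. By (A.3) and the martingale isometry,
$$ER^2\le CE\Xi^2+C(nh)^{-1}E\Xi .$$
It remains to show that $\|\Xi\|_2\le C/(nh)$.

Condition on $O_l$. The part $n^{-1}(w_l\mathbf y_l-\sigma)$ of $D$ has $L^1(\Lambda)$ norm at most $C(1+\zeta_l)/(nh)$. If $m=0$ there is nothing else. Otherwise split the rest of $D$ as $D'+D''$, the centred sums arising from $\mathbf y_i1(y_i\le nhm)$ and $\mathbf y_i1(y_i>nhm)$.

For $D'$, note that $\{\int y^21(y\le nhm)\,d\Lambda\}^2\le nhm\,\zeta\int y^2d\Lambda$. Lemma 1 and (A.2) in $L^2(\Lambda)$ give
$$E\Big(\int|D'|^2d\Lambda\Big)^2\le C\Big(\frac m{nh}\Big)^2+C\frac{m}{(nh)^3}\,nhm\le C\Big(\frac m{nh}\Big)^2 .$$

For $D''$, put $\kappa_i=\int y_i1(y_i>nhm)\,d\Lambda$. Then $\kappa_i+\kappa_i^2\le(1+\zeta_i)\int y_i^2d\Lambda/(nhm)$. By Lemma 1, $n^{-1}\sum_{i\ne l}w_i\kappa_i$ has mean and standard deviation at most $C/(nh)$. Hence $\|\int|D''|\,d\Lambda\|_2\le C/(nh)$.

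Apply (A.1) with $a=D'$ and average over $O_l$. ∎

Write $\varepsilon(v)=|T(v)-\mu(v)|$ and $\varepsilon_{ij}=\varepsilon(V_{ij})$. Lemma 2, (A.1) and (A.2) give $\|\min(\varepsilon_{ij},\varepsilon_{ij}^2)\|_2\le C/(nh)$. Thus
$$E\sum_{i,j}\min(\varepsilon_{ij}^2,\varepsilon_{ij}^4)\le C/(nh^2)\to0,$$
and consequently
$$\max_{i,j}\varepsilon_{ij}=o_p(1),\qquad\Big(\frac1n\sum_{i,j}\varepsilon_{ij}^4\Big)^{1/2}=O_p\Big(\frac1{nh}\Big).\tag{A.4}$$

Let $A_h(v)$ and $B_h(v)$ be the $(U,U)$ and $(U,W)$ blocks of $-\mu_2(v)$. Centring conditionally on $V$ can only reduce a weighted variance. For $g=(g_1,g_2)$ this gives
$$g^TA_h(v)g\ge\int K(u)(g_1+ug_2)^TA(v+hu)(g_1+ug_2)\,du\ge c|g|^2.\tag{A.5}$$
The last step uses (B), the symmetry of $K$, and the fact that $\mathcal V$ contains $[v,v+h]$ or $[v-h,v]$. In particular it holds at boundary points.

Let $\Pi$ select the first $p$ coordinates, and put $\chi_h=-\Pi A_h^{-1}B_h$. Define $\theta^h_{ij},\bar\theta^h_j,I_h,\Phi_h$ as in Appendix I, with $\chi_h$ in place of $\chi$.

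**Lemma 3.** *There is $c>0$ such that, whenever $\varepsilon(v),|b|,h<c$, the maximizer of (2.1) at $\beta=\beta_0+b$ exists, is unique and is smooth in $\beta$. Moreover,*
$$\hat\alpha(v,\beta)-\alpha(v)=\chi_h(v)b+\Pi A_h(v)^{-1}\nabla_gL_v(0)+O\{\varepsilon(v)^2+|b|^2+h^2\},$$
$$\partial_\beta\hat\alpha(v,\beta)-\chi_h(v)=P_h(v)\{T(v)-\mu(v),\,b\}+O\{\varepsilon(v)^2+|b|^2+h^2\}.$$
*Here $P_h(v)$ is a non-random linear map of norm at most $C$, and the constants in the $O$ terms are non-random.*

*Proof.* The derivatives of $\log\pi_{jt}(e^{\vartheta^TQ})$ are cumulants of $Q$ under an exponential tilt of $\pi_{jt}$. For $\vartheta$ in a small fixed ball, those of orders two to four are bounded by
$$C\,\pi_{jt}(e^{\delta x/4})/\pi_{jt}(e^{-\delta x/4})\le C\,\pi_{jt}(e^{\delta x/2}),$$
by Jensen's inequality. The corresponding derivatives of $L_v$ are therefore bounded by $CT_4\le C$. With (A.5), this shows that the eigenvalues of $-\nabla_g^2L_v$ exceed a positive constant on a smaller fixed ball.

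Put $\rho=\varepsilon(v)+|b|+h^2$. Since $\nabla_gL_v(0,b,-h^2)=O(\rho)$, concavity gives a unique maximizer $\hat g=O(\rho)$. At $\hat\vartheta=(\hat g,b,-h^2)$, Taylor's formula yields
$$0=\nabla_gL_v(0)-A_h\hat g-B_hb+O(\rho^2+h^2),\qquad\nabla^2L_v(\hat\vartheta)=T_2+\mu_3\hat\vartheta+O(\rho^2).$$
The first equation proves the first expansion. Together, the two equations show that $\nabla^2L_v(\hat\vartheta)-\mu_2$ is a bounded linear function of $(T-\mu,b)$, up to $O(\rho^2+h^2)$.

By the implicit function theorem,
$$\partial_\beta\hat\alpha=-\Pi\{\nabla_g^2L_v(\hat\vartheta)\}^{-1}\nabla_g\nabla_b^TL_v(\hat\vartheta).$$
This is a smooth function of $\nabla^2L_v(\hat\vartheta)$, and its value at $\mu_2$ is $\chi_h$. Linearizing it at $\mu_2$, with (A.5) bounding its derivatives, proves the second expansion. ∎

We turn to the global score. For any array $d=(d_{ij})$ with $d_{ij}=(b,\nu_{ij},\Gamma_{ij})\in\mathbb R^q\times\mathbb R^p\times\mathbb R^{p\times q}$, put
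$$\eta_{ij}=b^TW_{ij}+\nu_{ij}^TZ_{ij},\qquad\tilde\theta_{ij}=\theta^h_{ij}+\Gamma_{ij}^TZ_{ij},$$
$$\Psi(d)=\frac1n\sum_{i,j}\int\Big\{\tilde\theta_{ij}-\frac{\sum_ls_{lj}e^{\eta_{lj}}\tilde\theta_{lj}}{\sum_ls_{lj}e^{\eta_{lj}}}\Big\}dN_{ij}.$$
When $\nu_{ij}$ and $\Gamma_{ij}$ are the two left sides in Lemma 3 at $v=V_{ij}$, differentiation of (2.2) gives $\Psi(d)=n^{-1}\nabla\ell_p(\beta_0+b)$. Write $|d|_\infty=\max_{i,j}|d_{ij}|$ and $|d|_4^4=n^{-1}\sum_{i,j}|d_{ij}|^4$.

**Lemma 4.** *There is $c>0$ such that, uniformly over all arrays with $|d|_\infty\le c$,*
$$\begin{aligned}\Psi(d)={}&\frac1n\sum_{i,j}\Big\{\int(\theta^h_{ij}-\bar\theta^h_j+\Gamma_{ij}^TZ_{ij})\,dM_{ij}-\int(\theta^h_{ij}-\bar\theta^h_j)\,\eta_{ij}s_{ij}\,d\Lambda_j\Big\}\\&+O_p\big(n^{-1}+n^{-1/2}|d|_\infty+|d|_4^2\big).\end{aligned}\tag{A.6}$$

*Proof.* Again drop $j$. In this proof, bars on $y,N,M$ denote unweighted averages over subjects, and
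$$S^d=\frac1n\sum_is_ie^{\eta_i}(1,\tilde\theta_i),\qquad S=(S_0,S_1)=S^d|_{d=0},\qquad\sigma=ES,\qquad\phi(S)=S_1/S_0 .$$
Thus $\Psi(d)=n^{-1}\sum_i\int\tilde\theta_i\,dN_i-\int\phi(S^d)\,d\bar N$. Lemma 1 gives $E\int|S-\sigma|^2d\Lambda\le C/n$.

By (B) and the boundedness of paths, $E\inf_ts_1(t)>0$. By (C), $E\sup_ty_1(t)<\infty$. The law of large numbers therefore gives constants $c_1,C_1>0$ for which the predictable set $\mathcal T=\{t:S_0\ge c_1,\ \bar y\le C_1\}$ equals $[0,\tau]$ with probability tending to one. We may restrict all integrals to $\mathcal T$.

*Constant term.* Since $\sum_is_i\{\theta_i^h-\phi(S)\}=0$,
$$\Psi(0)=\frac1n\sum_i\int(\theta^h_i-\bar\theta^h)\,dM_i-\int\{\phi(S)-\phi(\sigma)\}\,d\bar M .$$
The last integral has second moment at most $C/n^2$, by the isometry.

*Quadratic error.* For small $d_i$, the first two derivatives of $s_ie^{\eta_i}(1,\tilde\theta_i)$ in $d_i$ are bounded by $Cy_i$. Let $F_i$ be the first derivative at zero. On $\mathcal T$ we have $|S^d-S|\le C|d|_\infty\le c_1/2$, so Taylor's formula and the Cauchy–Schwarz inequality give
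$$\phi(S^d)=\phi(S)+\frac1n\sum_i\phi'(S)F_id_i+O\Big(\frac1n\sum_iy_i|d_i|^2\Big).$$
The integrated error is at most $C|d|_4^2\int(n^{-1}\sum_iy_i^2)^{1/2}d\bar N$. This last integral does not involve $d$, and its mean is at most $E\int y_1^2\,d\Lambda$.

*Linear term.* The coefficient of $d_i$ satisfies
$$\int\phi'(S)F_i\,d\bar N-\int\sigma_0\phi'(\sigma)F_i\,d\Lambda=\int\phi'(S)F_i\,d\bar M+\int\{S_0\phi'(S)-\sigma_0\phi'(\sigma)\}F_i\,d\Lambda .$$
On the right, the first term has second moment at most $Cn^{-1}E\int y_i^2\,d\Lambda$. The second is bounded by $C\int y_i|S-\sigma|\,d\Lambda$. Both have $L^1$ norm at most $Cn^{-1/2}$, and neither involves $d$. Replacing all the coefficients therefore costs $O_p(n^{-1/2})|d|_\infty$. Finally,
$$\sigma_0\phi'(\sigma)F_id_i=s_i\{(\theta_i^h-\bar\theta^h)\eta_i+\Gamma_i^TZ_i\},$$
which gives (A.6). ∎

**Proof of Theorems 1 and 2.** We show that for every sequence $r_n\to0$, uniformly in $|b|\le r_n$,
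$$n^{-1}\nabla\ell_p(\beta_0+b)=\frac1n\sum_iG_i-Ib+o_p(n^{-1/2}+|b|).\tag{A.7}$$

By (A.4), with probability tending to one Lemma 3 applies at every $V_{ij}$. Hence $\ell_p$ is well defined and smooth near $\beta_0$, and the fitted array satisfies $|d_{ij}|\le C(\varepsilon_{ij}+|b|+h^2)$. By (A.4) again, the error in (A.6) is $o_p(n^{-1/2}+|b|)$.

The coefficient of $d_{ij}$ inside the sum in (A.6) is a function of $O_i$ bounded by $C\zeta_{ij}$. Substitute the expansions of Lemma 3 and then that of Lemma 2. By the Cauchy–Schwarz inequality, their remainders contribute at most
$$\frac Cn\sum_{i,j}\zeta_{ij}\big(\varepsilon_{ij}^2+|R_{ij}|+|b|^2+h^2\big)=O_p\Big(\frac1{nh}+|b|^2+h^2\Big)=o_p(n^{-1/2}+|b|).$$
Besides the constant term of (A.6), there remain terms linear in $b$ and terms linear in $\psi$.

*Terms in $b$.* Their coefficient is an average of independent matrices with bounded second moments. The contribution through $\Gamma_{ij}$ has mean zero, because
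$$E\Big(\int Z_{ij}\,dM_{ij}\,\Big|\,V_{ij}\Big)=0.\tag{A.8}$$
The part of $\eta_{ij}$ that is linear in $b$ is $b^T\theta^h_{ij}$. These terms therefore equal $-I_hb+O_p(n^{-1/2}|b|)$.

*Terms in $\psi$.* They form a sum $n^{-2}\sum_{i\ne l}H(O_l,O_i)$, where $E(H\mid O_l)=0$ and $E|H|^2\le C/h$. Let $H_1(O_i)=E(H\mid O_i)$. The differences $H-H_1$ belonging to distinct unordered pairs are uncorrelated, so the sum equals
$$\frac1n\sum_iH_1(O_i)+O_p(n^{-1}h^{-1/2}).$$
By (A.8), the contribution through $\Gamma$ drops out of $H_1$. This is why $P_h$ never has to be computed. The contribution through $\nu$ gives
$$H_1(O_i)=-\sum_j\int_{\mathcal V}\Phi_h(v)\Pi A_h(v)^{-1}K_h(V_{ij}-v)\Big\{\int(U_{ij}-\bar U_j)\,dM_{ij}\Big\}dv .$$
Adding the constant term, we obtain (A.7) with $I_h$ in place of $I$ and $G_i^h=\sum_j\int g^h_{ij}\,dM_{ij}$ in place of $G_i$. Here
$$g^h_{ij}=\theta^h_{ij}-\bar\theta^h_j-\int K(u)\,(\Phi_h\Pi A_h^{-1})(V_{ij}-hu)\Big\{\binom{Z_{ij}}{uZ_{ij}}-\bar U_j(t,V_{ij}-hu)\Big\}du,$$
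with $\Phi_h\Pi A_h^{-1}$ set to zero outside $\mathcal V$.

*Passage to the limit.* Translation is continuous in $L^1(\mathbb R)$. Hence, for integrable $F$ and $k=0,1,2$,
$$\int u^kK(u)F(v+hu)\,du\to F(v)\int u^kK(u)\,du$$
in Lebesgue measure. Since $\int uK(u)\,du=0$, the matrix $A_h$ converges in measure to a block diagonal matrix with first block $A$. Likewise $B_h\to(B^T,0)^T$, and $\bar U_j\to(\bar z_j^T,0)^T$ on $\{f_j>0\}$. These functions and $A_h^{-1}$ are uniformly bounded. It follows that $\chi_h\to\chi$ and $\Phi_h\Pi A_h^{-1}\to(\xi,0)$ in measure, and that $I_h\to I$.

Shifting the argument by $hu$ preserves these limits, again by continuity of translation. Since $V_{ij}$ has a density, $g^h_{ij}$ converges in $P\times\Lambda_j$ measure to the integrand of $G_i$. Also $|g^h_{ij}|\le C(1+x_{ij})$. The isometry for each $j$ and dominated convergence give $E|G_1^h-G_1|^2\to0$. The differences $G_i^h-G_i$ are independent and centred, so $n^{-1/2}\sum_i(G_i^h-G_i)=o_p(1)$. This proves (A.7).

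*Conclusion.* Take $r_n=n^{-1/4}$. By (A.7), with probability tending to one, $b^T\nabla\ell_p(\beta_0+b)<0$ on the whole sphere $|b|=r_n$. The maximum over the ball is then attained in its interior, which proves Theorem 1.

For $\hat\beta$ as in Theorem 2, choose $r_n\to0$ with $P(|\hat\beta-\beta_0|\le r_n)\to1$. Then (A.7) gives
$$I(\hat\beta-\beta_0)=\frac1n\sum_iG_i+o_p(n^{-1/2}+|\hat\beta-\beta_0|).$$
This implies first that $\hat\beta-\beta_0=O_p(n^{-1/2})$, and then the stated representation. The classical central limit theorem completes the proof. ∎

**Proof of Proposition 1.** Take $\tau=1$, $\lambda_{01}=1$, $\beta_0=1$, $\alpha=0$, the uniform kernel, and no censoring before $\tau$. Let $V$ be uniform on $[0,1]$ and independent of $(W,Z)$. Let
$$P(W=0)=\tfrac12,\qquad P(W<-u)=\frac1{2u}\quad(u\ge1).$$
Put $Z=1$ if $W=0$, and otherwise $Z=\pm e^{-W/8}$ with an independent fair sign.

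Let $I_{WW},I_{WZ},I_{ZZ}$ be the entries of the ordinary Cox information matrix for $(W,Z)$ at the coefficient $(1,0)$. This matrix is positive definite. Moreover $I_{WZ}>0$, because the hazard depends only on $W$ and $E(Z\mid W)=1(W=0)$ is non-decreasing and non-constant. The definitions give
$$\chi=-I_{WZ}/I_{ZZ},\qquad\xi=0,\qquad\Sigma=I=I_{WW}-I_{WZ}^2/I_{ZZ}.$$
Thus $\Omega>1/I_{WW}$. The hazard is at most one, no conditional law depends on $v$, and $(1+|W|+|Z|)^3e^{\beta W}$ is bounded for $\beta\ge1/2$. Hence the conditions of CFJZ hold, as do (A) and (B).

Call a subject *extreme* if $|Z|>n$. With probability tending to one, the following all hold.

- No extreme subject fails, since each has hazard below $n^{-8}$.
- At least $cn$ subjects with $W=0$ survive to time $1$.
- Every subinterval of $[0,1]$ of length $h/4$ contains the exposure of a failing subject, of a survivor with $W=0$, of a subject with $Z\ge n^6$, and of one with $Z\le-n^6$.

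For the last item, each of the four kinds has probability at least $c/\log n$, and a union bound over a grid of mesh $h/8$ applies. We work on this event, with $n$ large.

Fix $v\in[0,1]$ and $\beta\in[1/2,3/2]$. Suppose that $\ell_v(\beta,\gamma)\ge\ell_v(\beta,0)$, and let $a$ be the maximum of $|\alpha_\gamma|$ on the window $[v-h,v+h]\cap[0,1]$. In each local risk sum $\sum e^{\beta W}$, the non-extreme part lies in $[1,n]$ and the extreme part is at most $n^{-3}$. Passing from $0$ to $\gamma$ changes each non-extreme linear predictor by at most $na$. An extreme subject $l$ in the window belongs to every local risk set. Comparing the two likelihoods therefore gives
$$\log\big[1+n^{-1}\exp\{\beta W_l+\alpha_\gamma(V_l)Z_l\}\big]\le2na+n^{-3}.\tag{A.9}$$

The affine function $\alpha_\gamma$ has constant sign and modulus at least $a/2$ on some subinterval of length $h/4$. Choose $l$ there with $|Z_l|\ge n^6$ and the matching sign. Since $\beta W_l\ge-12\log|Z_l|$, (A.9) yields
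$$a(|Z_l|/2-2n)\le12\log|Z_l|+\log n+1,$$
so $a\le n^{-5}$. In particular the local maximum is attained. Applying (A.9) again, every extreme subject in the window has $\exp\{\beta W_l+\alpha_\gamma(V_l)Z_l\}\le2n^{-2}$.

In (2.2), the non-extreme predictors thus differ from $\beta W$ by at most $n^{-4}$. The extreme subjects add at most $2/n$ to risk sums that exceed $cn$. Hence, uniformly on $[1/2,3/2]$,
$$\ell_p(\beta)=\ell_C(\beta)+O(1/n),$$
where $\ell_C$ is the Cox log partial likelihood with the single covariate $W$.

That model is correctly specified, with $W^2e^{\beta W}$ bounded near $\beta_0$. By Andersen and Gill (1982, Theorems 3.2 and 4.1), its maximizer $\tilde\beta$ satisfies $\sqrt n(\tilde\beta-\beta_0)\xrightarrow{d}N(0,1/I_{WW})$, and $-\ell_C''/n\to I_{WW}$ in probability on shrinking neighbourhoods of $\beta_0$. Since $\ell_C$ is concave and $\ell_C(\hat\beta)\ge\ell_C(\tilde\beta)-O_p(1/n)$, we obtain $\sqrt n(\hat\beta-\tilde\beta)=o_p(1)$. The limiting variance is therefore $1/I_{WW}<\Omega$. ∎
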